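\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}[2]{\mathrm{vol}_{#1}(#2)}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the convex hull of the graph of a simple monomial\\ with many nonzero lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Skipper and Speakman described the convex hull of the graph of $x_1x_2\cdots x_n$ on nonnegative boxes with at most one positive lower bound. We present a greedy rule that produces inequalities in the original variables, and we determine exactly the boxes on which these inequalities describe the hull. In every dimension, these include all nonnegative boxes with at most four positive lower bounds. They also include those with any number of positive lower bounds whose logarithmic bound ratios form a divisibility chain or a superincreasing sequence. Two mixed-sign variables may be added in each case. For all of these boxes we obtain (i) the facets, with a polynomial-time separation algorithm, and (ii) the volume.
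\end{abstract}

\section{Introduction}\label{sec:intro}

Spatial branch-and-bound relaxes a polynomial model one monomial at a time, over the box attached to the current node. The best possible relaxation of a monomial is the convex hull of its graph. To use it, a solver needs the facets, and to compare it with cheaper relaxations, one wants its volume. Branching creates positive lower bounds and unequal intervals, so it matters that the hull be known on boxes of that kind.

For $n\geq 2$ and $\bm a,\bm b\in\R^n$ with $a_i<b_i$ for all $i$, put
\[
C_n:=C_n(\bm a,\bm b):=\conv\Big\{(\bm x,y)\in\R^{n+1}~:~\bm a\le \bm x\le \bm b,\ y=\textstyle\prod_{i=1}^n x_i\Big\}.
\]
This is a full-dimensional polytope whose extreme points lie over the corners of the box \cite{Rikun}. We write $C_n^k$ when $\bm a\ge \bm 0$ and $k$ of the $a_i$ are positive. Lee, Skipper and Speakman \cite{LSS} found an inequality description and the volume of $C_n^1$. They proposed $C_n^2$, $C_n^3$ and mixed-sign domains as the next cases.

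Replacing $(x_i,y)$ by $(-x_i,-y)$ where necessary, and then relabeling, we assume throughout that $|a_i|\le b_i$ and that the numbers $r_i:=a_i/b_i$ satisfy
\begin{equation}\label{eq:order}
-1\le r_1\le r_2\le\dots\le r_n<1 .
\end{equation}
Let $M$, $Z$ and $K$ be the sets of indices with $r_i<0$, $r_i=0$ and $r_i>0$, respectively. For $i\in K$, let $w_i:=\log(b_i/a_i)$. These numbers are positive and nonincreasing in $i$. A \emph{signed sum} with \emph{support} $D\subseteq K$ is an expression $\sum_{i\in D}\pm w_i$. An \emph{obstruction} consists of an index $j\in K$ and two signed sums $u,v$, with disjoint supports made of indices smaller than $j$, such that
\[
0<u<w_j\qquad\text{and}\qquad 0<v<w_j .
\]
We call the box \emph{admissible} if $|M|\le2$ and there is no obstruction.

In Section~\ref{sec:hull}, we define a family of greedy inequalities and prove that it describes $C_n$ if and only if the box is admissible. An obstruction needs five indices of $K$. So we get all facets of $C_n^2$, $C_n^3$ and $C_n^4$, for every $n$ and all values of the bounds, and we may add two mixed-sign variables. Admissible boxes can also have arbitrarily many positive lower bounds, with arbitrarily many different ratios. They include an open set of boxes in each dimension, and a family that is closed under branching at geometric means. In Section~\ref{sec:vol}, we compute the volume for every admissible box, in closed form for $C_n^2$, $C_n^3$ and $C_n^4$.

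An efficiently separable description cannot be expected on all boxes. Take $a_i=1$ and integers $b_i\ge2$ whose product is a square. By the equality case of the AM--GM inequality, the point with $\bm x=(\bm a+\bm b)/2$ and $y=(\prod_i b_i)^{1/2}$ lies in $C_n$ exactly when the $b_i$ can be split into two groups of equal product. Deciding this is NP-hard \cite{Ng}.

\medskip\noindent
{\bf Closely related work.}
The facets of $C_n$ are known on all boxes for $n=2$ \cite{McCormick} and $n=3$ \cite{MF1,MF2}. For $n=4$, relaxations were compared in \cite{CLL}. We understand that facets for particular quadrilinear cases appear in the thesis \cite{Balram}, which we have not been able to consult. For general $n$, the concave envelope is known on every nonnegative box \cite{Benson,TRX}, and is a Lov\'asz extension \cite{Lovasz}. The difficult side is the convex envelope. Apart from \cite{LSS}, the explicit descriptions known to us in arbitrary dimension have all $r_i$ equal: to $0$ \cite{Crama}, to a positive constant \cite[Thm.~4.6]{TRX}, or to $-1$ \cite{AGX}. For any common value of the $r_i$ there are compact extended formulations \cite{KTR,XAG}. Theorem~\ref{thm:main} covers the boxes of \cite{LSS}, the nonnegative trilinear boxes, and the boxes with a common value $r_i\geq0$. It does not cover boxes with three or more mixed-sign intervals.

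\medskip\noindent
{\bf Background on volumes and on the method.}
Comparison of relaxations by volume goes back to \cite{LM}, and is surveyed in \cite{LSS18}, which also has the volume of $C_n^0$. The trilinear volume is in \cite{SL} for nonnegative boxes and in \cite{MS} for all boxes.

Our proof uses several classical ideas. After taking logarithms, the greedy rule is a fractional form of Graham's longest-processing-time rule \cite{Graham}. Ordering one variable oppositely to an aggregate of others is the basic step of the rearrangement algorithm \cite{PR}. Repairing a convex combination two points at a time is the uncrossing argument for submodular functions \cite{Lovasz}, and also resembles the sorting of \cite[Ch.~14]{Sturmfels}. Divisible and superincreasing weights are familiar tractable cases of packing and knapsack problems \cite{CGJ,LS,PW}.

\medskip\noindent
{\bf Terminology and notation.}
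Let $[j]:=\{1,\dots,j\}$ and $N:=[n]$. For $S\subseteq N$, let $\chi^S$ be its incidence vector, let $S+j:=S\cup\{j\}$, and let $r(S):=\prod_{i\in S}r_i$. We mostly use the rescaled variables
\[
z_i:=\frac{b_i-x_i}{b_i-a_i},\qquad \eta:=\frac{y}{\prod_{i\in N}b_i},
\]
in which $C_n=\conv\{(\chi^S,r(S)):S\subseteq N\}$. Volumes always refer to $(\bm x,y)$. They are $\Gamma:=\prod_{i\in N}b_i(b_i-a_i)$ times the volumes in $(z,\eta)$.

A \emph{distribution with marginals $z$} is the law of a random set $S\subseteq N$ with $\Pr(i\in S)=z_i$ for all $i$. For a sign $\sigma\in\{+1,-1\}$ and $z\in[0,1]^n$, let $h_\sigma(z)$ be the minimum of $\E[\sigma r(S)]$ over such distributions, and call the minimizers \emph{optimal}. Thus $h_+$ is the convex envelope, $-h_-$ is the concave envelope, and
\[
C_n=\{(z,\eta)~:~z\in[0,1]^n,\ \sigma\eta\ge h_\sigma(z)\text{ for }\sigma=\pm1\}.
\]
A \emph{piece} of an envelope is an affine function that agrees with it on a set with nonempty interior. The pieces correspond one-to-one to the facets whose inequalities involve $\eta$.

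\section{Convex hull}\label{sec:hull}

In this section, we characterize the boxes on which the following rule describes $C_n$. We then write out the description for $C_n^k$.

\paragraph{Greedy rule.}
The input is a sign $\sigma$ and a vector $\kappa\in[1]\times[2]\times\dots\times[n]$. Start with $S_0:=\emptyset$. For $j=1,\dots,n$, step $j$ is as follows.
\begin{itemize}
\item Rank the current sets $S_0,\dots,S_{j-1}$ from $1$ to $j$ by nonincreasing value of $\sigma r(\cdot)$, breaking ties by any fixed rule. Let $S_{p(j)}$ be the set of rank $\kappa_j$.
\item Add $j$ to every set of rank less than $\kappa_j$, and create $S_j:=S_{p(j)}+j$.
\end{itemize}
From the final sets $S_0,\dots,S_n$, compute
\begin{equation}\label{eq:coef}
c_j:=r(S_j)-r(S_{p(j)})-\sum_{i>j}c_i\big(\chi^{S_j}_i-\chi^{S_{p(j)}}_i\big),\qquad j=n,n-1,\dots,1,
\end{equation}
and $c_0:=r(S_0)-\sum_{i\in S_0}c_i$. Put $g_{\sigma\kappa}(z):=c_0+\sum_{j\in N}c_jz_j$. The \emph{greedy inequality} for $(\sigma,\kappa)$ is
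\begin{equation}\label{eq:greedy}
\sigma\eta\ \ge\ \sigma g_{\sigma\kappa}(z).
\end{equation}

For example, take $n=3$, $r_1\ge0$ and $\sigma=+1$. Writing $23$ for $\{2,3\}$ and so on, and breaking ties suitably, we get the six families
\begin{equation}\label{eq:six}
\begin{gathered}
(\emptyset,3,2,1),\qquad(3,2,23,1),\qquad(3,23,1,13),\\
(2,23,1,12),\qquad(23,1,13,12),\qquad(23,13,12,123).
\end{gathered}
\end{equation}
They give the lower facets of the trilinear hull of \cite{MF1}.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and every box, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] the box is admissible;
\item[\rm(ii)] the greedy inequalities and the bounds $\bm a\le\bm x\le\bm b$ describe $C_n$;
\item[\rm(iii)] all greedy inequalities are valid for $C_n$.
\end{enumerate}
When these hold, the facets of $C_n$ are given by the distinct greedy inequalities and, if $n\ge3$, by those bounds $x_i\ge a_i$ and $x_i\le b_i$ whose right-hand side is nonzero. Moreover, separation over $C_n$ takes $O(n^2\log n)$ arithmetic operations and comparisons.
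\end{theorem}

\begin{proof}~
\paragraph{Outline.}
For each sign, the rule cuts the cube into $n!$ simplices, and it represents each point by a distribution having a pairwise property that we call sortedness. All sorted distributions with the same marginals have the same objective value. So the question is whether some optimal distribution is sorted. An exchange argument reduces this to an inequality between two pairs of sets, and we show that this inequality always holds exactly when the box is admissible.

\paragraph{The simplices.}
Fix $\sigma$, and let $P_{\sigma\kappa}:=\conv\{\chi^{S_0},\dots,\chi^{S_n}\}$. The final sets $S_j$ and $S_{p(j)}$ agree on $[j-1]$, and only the first contains $j$. So the matrix with rows $\chi^{S_j}-\chi^{S_{p(j)}}$, $j\in N$, is triangular with unit diagonal. Because $p(j)<j$, it has the same determinant as the matrix with rows $\chi^{S_j}-\chi^{S_0}$. Hence $P_{\sigma\kappa}$ is a simplex of volume $1/n!$. Recursion \eqref{eq:coef} is back substitution in this triangular system, and it gives
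\begin{equation}\label{eq:interp}
g_{\sigma\kappa}(\chi^{S_i})=r(S_i),\qquad i=0,\dots,n.
\end{equation}

Given $z\in[0,1]^n$, we choose $\kappa$ while running the rule, carrying a weight $\lambda_i$ on each set $S_i$. Initially $\lambda_0=1$. At step $j$, let $\kappa_j\geq 1$ be least such that the sets of rank at most $\kappa_j$ have total weight at least $z_j$. Let $\mu$ be the total weight of the sets of rank less than $\kappa_j$. Then $0\le z_j-\mu\le\lambda_{p(j)}$, and we transfer the weight $z_j-\mu$ from $S_{p(j)}$ to $S_j$. The sets containing $j$ now have total weight $z_j$, and the earlier marginals are unchanged. At the end, $z=\sum_i\lambda_i\chi^{S_i}\in P_{\sigma\kappa}$.

So the $n!$ simplices $P_{\sigma\kappa}$ cover the cube. Their volumes add up to $1$, so their interiors are disjoint. By \eqref{eq:interp} and the definition of $h_\sigma$,
\begin{equation}\label{eq:upper}
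h_\sigma\le\sigma g_{\sigma\kappa}\quad\text{on }P_{\sigma\kappa}.
\end{equation}

\paragraph{Sorted distributions.}
For $S\subseteq N$ and $0\le j\le n$, let $V_j(S):=\sigma r(S\cap[j])$. Call a pair of sets $S,T$ \emph{sorted} if, for every $j\in S\sd T$, the value of $V_{j-1}$ on the set that contains $j$ is at least its value on the other set. Call a distribution \emph{sorted} if every pair in its support is sorted.

Any two final sets from one run of the rule form a sorted pair. Indeed, the intersection of a final set with $[j-1]$ is one of the sets ranked in step $j$. Its rank is at most $\kappa_j$ if the final set contains $j$, and at least $\kappa_j$ otherwise.

Under a sorted distribution with marginals $z$, for every real $\xi$, one of the events $\{V_{j-1}(S)\ge\xi\}$ and $\{j\in S\}$ contains the other. Therefore
\[
\Pr\big(V_{j-1}(S)\ge\xi,\ j\in S\big)=\min\big\{\Pr(V_{j-1}(S)\ge\xi),\,z_j\big\}.
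\]
Thus $z_j$ and the law of $V_{j-1}(S)$ determine the joint law of $V_{j-1}(S)$ and $\chi^S_j$, and hence the law of $V_j(S)$. By induction, the law of $V_n(S)=\sigma r(S)$ depends only on $z$. Comparing with the distribution on the vertices of a simplex that contains $z$, we obtain
\begin{equation}\label{eq:value}
\E[r(S)]=g_{\sigma\kappa}(z)\quad\text{for every sorted distribution with marginals }z\in P_{\sigma\kappa}.
\end{equation}

\paragraph{The pair inequality.}
Assume that the box is admissible. We claim that if $S',T'$ is a sorted pair and $\chi^{S'}+\chi^{T'}=\chi^S+\chi^T$, then
\begin{equation}\label{eq:pair}
V_j(S')+V_j(T')\le V_j(S)+V_j(T),\qquad j=0,\dots,n.
\end{equation}
Equality holds for $j\le1$. Let $j\ge2$, and assume \eqref{eq:pair} for $j-1$. Write $s,t,s',t'$ for the values of $V_{j-1}$ on $S,T,S',T'$, naming the sets so that $s\ge t$ and $s'\ge t'$. Then
\[
s't'=st\qquad\text{and}\qquad s'+t'\le s+t.
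\]
If the sums are equal, then $s'=s$ and $t'=t$. If they are not equal, then $j\ge3$, and so $r_j\ge0$ because $|M|\le2$. In both situations, \eqref{eq:pair} follows at once when $j$ lies in both or in neither of $S,T$.

Suppose that $j\in S\sd T$. By sortedness, the left side of \eqref{eq:pair} is $r_js'+t'$. The right side is $r_js+t$ or $s+r_jt$, and the former is no larger because $r_j<1$. It therefore suffices to prove
\begin{equation}\label{eq:step}
r_js'+t'\le r_js+t,
\end{equation}
and we may assume that $s'+t'<s+t$ and $0\le r_j<1$.

\smallskip
\emph{Case 1: $s't'\le0$.} For fixed $\pi\le0$, both roots $\frac12\big(\tau\pm\sqrt{\tau^2-4\pi}\big)$ of $X^2-\tau X+\pi$ are nondecreasing functions of $\tau$. Hence $s'\le s$ and $t'\le t$, which gives \eqref{eq:step}.

\smallskip
\emph{Case 2: $s',t'<0$.} If $s,t>0$, then \eqref{eq:step} is clear. Otherwise $s,t<0$. Then $(s'+t')^2>(s+t)^2$, and subtracting $4st$ gives $s'-t'>s-t$. Now \eqref{eq:step} follows from the identity
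\[
r_js+t=\tfrac{1+r_j}{2}(s+t)-\tfrac{1-r_j}{2}(s-t).
\]

\smallskip
\emph{Case 3: $s',t'>0$.} Then $s,t>0$ as well. The products are equal and $s'+t'<s+t$, so $t'\le s'<s$. Substituting $t=s't'/s$, we get
\[
(r_js+t)-(r_js'+t')=(s-s')\,(r_j-t'/s).
\]
Suppose, for a contradiction, that $t'/s>r_j$.

Let $D:=(S\sd T)\cap[j-1]$. We first check that $D\subseteq K$. We have
\[
0<st=r(D)\,r(S\cap T\cap[j-1])^2,
\]
so $D$ has no index of $Z$ and an even number of indices of $M$. If that number is two, then $M=\{1,2\}\subseteq D$. The values of $V_1$ on $S'$ and $T'$ then have opposite signs. By sortedness, index $2$ belongs to the set with the positive value, so both values of $V_2$ are negative. All later factors are nonnegative, which contradicts $s'>0$. Thus $D\subseteq K$.

It follows that $u:=\log(s/t')$ and $v:=\log(s/s')$ are signed sums. Their supports are $(S\sd T')\cap[j-1]$ and $(S\sd S')\cap[j-1]$. These sets partition $D$, because each index of $D$ lies in exactly one of $S',T'$. Also $0<v\le u$. In particular $D\neq\emptyset$, so $j\in K$ by \eqref{eq:order}. Finally, $t'/s>r_j$ says that $u<w_j$. This is an obstruction, and the contradiction proves \eqref{eq:pair}.

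\paragraph{Sufficiency: (i) implies (ii).}
Fix $\sigma$ and $z$, and let $\Phi_j:=\E[V_j(S)]$. The distributions with marginals $z$ form a polytope. Choose one that lexicographically minimizes $(\Phi_n,\Phi_1,\Phi_2,\dots,\Phi_{n-1})$. It is optimal, and we claim that it is sorted.

Otherwise, take a pair $S,T$ in its support that is not sorted, and let $j$ be the first index at which the condition fails. Define $S',T'$ as follows. They agree with $S,T$ on $[j-1]$, and both contain $S\cap T$. The indices $i\ge j$ of $S\sd T$ are assigned in increasing order, each to whichever of $S',T'$ has the larger value of $V_{i-1}$, with ties broken arbitrarily. The new pair is sorted, and $\chi^{S'}+\chi^{T'}=\chi^S+\chi^T$.

Move a small probability $\varepsilon>0$ from $S$ to $S'$ and from $T$ to $T'$. The marginals are unchanged, and $\Phi_n$ does not increase, by \eqref{eq:pair}. The values $\Phi_1,\dots,\Phi_{j-1}$ are unchanged, while $\Phi_j$ decreases by
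\[
\varepsilon(1-r_j)\,|V_{j-1}(S)-V_{j-1}(T)|>0.
\]
This contradicts the choice of the distribution, so the claim holds.

By \eqref{eq:value}, we now have $h_\sigma=\sigma g_{\sigma\kappa}$ on $P_{\sigma\kappa}$. A convex function that agrees with an affine function on a set with nonempty interior is at least that affine function everywhere. As the simplices cover the cube, $h_\sigma=\max_\kappa\sigma g_{\sigma\kappa}$ on $[0,1]^n$. This is (ii). Clearly (ii) implies (iii).

\paragraph{Necessity: (iii) implies (i).}
Take $\sigma=+1$. By (iii) and \eqref{eq:value}, every sorted distribution is optimal. Applying this to the uniform distribution on a sorted pair $S',T'$, we get
\begin{equation}\label{eq:nec}
r(S')+r(T')\le r(S)+r(T)\quad\text{whenever}\quad\chi^S+\chi^T=\chi^{S'}+\chi^{T'}.
\end{equation}

If $|M|\ge3$, compare the sorted pair $\{1,3\},\{2,3\}$ with the pair $\{3\},\{1,2,3\}$. The left side of \eqref{eq:nec} exceeds the right side by $-r_3(1-r_1)(1-r_2)>0$. So $|M|\le2$.

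Next, suppose that $j,u,v$ is an obstruction with $u\ge v$, and let $D$ be the union of the two supports. For disjoint $S,T\subseteq K$, define the \emph{imbalance} $d:=|\sum_{i\in S}w_i-\sum_{i\in T}w_i|$. Then
\[
r(S)+r(T)=2\sqrt{r(S\cup T)}\,\cosh(d/2).
\]
So \eqref{eq:nec} says that a sorted partition of a subset of $K$ into two parts has the least possible imbalance. The set $D$ has partitions with imbalances $u-v$ and $u+v$. Hence a sorted partition of $D$ has imbalance $d\le u-v<w_j$. Adding $j$ to its lighter part gives a sorted partition of $D+j$, with imbalance
\[
w_j-d\ \ge\ (w_j-u)+v\ >\ |(w_j-u)-v|.
\]
The last quantity is the imbalance of another partition of $D+j$, which is a contradiction.

\paragraph{Facets and separation.}
Under (i), the pieces of the two envelopes are exactly the functions $g_{\sigma\kappa}$. Any other facet lies over a facet of the box. The face of $C_n$ over a facet of the box has dimension $n$ exactly when the monomial is not affine there, that is, when $n\ge3$ and the fixed variable has a nonzero value.

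To separate $(z,\eta)$, first check the bounds. Then, for each $\sigma$, find $\kappa$ with $z\in P_{\sigma\kappa}$ as above, and test \eqref{eq:greedy}. This one test suffices, because $\sigma g_{\sigma\kappa}(z)=h_\sigma(z)$. Each of the $n$ steps sorts at most $n$ numbers, and \eqref{eq:coef} takes $O(n^2)$ operations.
\end{proof}

\begin{corollary}\label{cor:families}
Suppose that $|M|\le2$, and let $Z$ be arbitrary. The box is admissible, and so Theorem~\ref{thm:main} gives all facets of $C_n$, in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $|K|\le4$;
\item[\rm(b)] after deleting at most one term from $(w_i)_{i\in K}$, each term is an integer multiple of the next;
\item[\rm(c)] after deleting at most one term from $(w_i)_{i\in K}$, each term is at least the sum of all later terms.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $w_i\ge w_j$ for $i<j$ in $K$. So both supports in an obstruction have at least two elements, and $|K|\ge5$. This proves (a).

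For (b) and (c), let $K'$ be the set of remaining indices, and let $j\in K'$. We claim that every positive signed sum with support in $K'\cap[j-1]$ is at least $w_j$. In case (b), it is an integer multiple of $w_j$. In case (c), if $i$ is the least index of its support, then its absolute value is at least $w_i-\sum_{l\in K',\,i<l<j}w_l\ge w_j$.

This finishes the proof if nothing was deleted. Otherwise, let $e$ be the deleted index. In an obstruction with $j\ne e$, one of the two supports avoids $e$, contrary to the claim. In an obstruction with $j=e$, we have $e-1\in K'$, and one of the supports avoids $e-1$. The corresponding signed sum is at least $w_{e-1}\ge w_e$, again a contradiction.
\end{proof}

The bound in (a) is sharp: the ratios $b_i/a_i=8,8,4,4,4$ have the obstruction $j=5$, $u=w_1-w_3$, $v=w_2-w_4$.

Case (b) is suited to branch-and-bound. Consider the boxes with $|M|\le2$ in which every $w_i$ has the form $2^q\log2$ with $q\in\mathbb Z$. Any box with $|M|\le 2$ can be enlarged to one of these, at most doubling each $w_i$. Now split positive intervals at $\sqrt{a_ib_i}$, intervals $[0,b_i]$ at $b_i/2$, and mixed-sign intervals at $0$. Both children stay in the family, so the exact hull is available at every node of the tree.

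\begin{remark}
Processing the variables in an order other than \eqref{eq:order} gives no further boxes. The proof of necessity works for any order, provided that the supports of $u$ and $v$ precede $j$ in that order. Given an obstruction for \eqref{eq:order}, let $l$ be the index, among $j$ and the two supports, that comes last in the new order. If $l=j$, we are done. Otherwise, say that $l$ is in the support of $u$. Then $w_l-u$ or $w_l+u$ is a signed sum on the rest of that support. Accordingly, put $u':=w_l-u$ or $u':=(w_l+u)-w_j$. Because $0<u<w_j\le w_l$, the triple $l,u',v$ is an obstruction for the new order.
\end{remark}

When many lower bounds are zero, most of the greedy inequalities coincide. We next list the facets without repetition. For $J\subseteq K$, let $h^J$ be the function $h_+$ for the monomial $\prod_{j\in J}x_j$, defined on $[0,1]^J$, and let $\mathcal L(J)$ be its set of pieces. Thus $\mathcal L(\emptyset)=\{1\}$ and $\mathcal L(\{j\})=\{1-(1-r_j)z_j\}$. Deleting variables preserves admissibility. So on an admissible box, and in particular whenever $|K|\le4$, the set $\mathcal L(J)$ consists of the at most $|J|!$ functions $g_{+,\kappa}$ that the greedy rule produces on $J$.

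For the upper facets we use the following known result (\cite[Thm.~1]{Benson}; see also \cite[Thm.~3.3]{TRX}). On a nonnegative box, for each permutation $\pi$ of $N$,
\begin{equation}\label{eq:cav}
-h_-(z)=1-\sum_{l=1}^n r_{\pi_1}\cdots r_{\pi_{l-1}}(1-r_{\pi_l})\,z_{\pi_l}
\qquad\text{whenever } 1\geq z_{\pi_1}\ge\dots\ge z_{\pi_n}\geq 0.
\end{equation}

\begin{theorem}\label{thm:zeros}
Let $n\ge3$ and $m:=n-k\ge1$, and put $\theta:=1-\sum_{i\in Z}z_i$. A minimal description of $C_n^k$ consists of:
\begin{enumerate}
\item[\rm(a)] for each $J\subseteq K$ and each function $c_0+\sum_{j\in J}c_jz_j$ in $\mathcal L(J)$,
\[
\eta\ge r(K\setminus J)\Big(c_0\theta+\sum_{j\in J}c_jz_j\Big);
\]
\item[\rm(b)] for each $i\in Z$ and each sequence $j_1,\dots,j_q$ of distinct indices of $K$, where $0\le q\le k$,
\[
\eta\le1-\sum_{l=1}^q r_{j_1}\cdots r_{j_{l-1}}(1-r_{j_l})\,z_{j_l}-r_{j_1}\cdots r_{j_q}\,z_i;
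\]
\item[\rm(c)] $z_i\ge0$ for $i\in N$, $z_j\le1$ for $j\in K$, and, if $m\ge2$, $\eta\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds were classified in the proof of Theorem~\ref{thm:main}, without using admissibility. In \eqref{eq:cav}, all terms after the first index of $Z$ vanish, which gives (b). The inequalities in (b) are distinct, because the numbers $r_{j_1}\cdots r_{j_{l-1}}$ strictly decrease with $l$, so that the sequence can be read from the coefficients.

For the lower facets, we use the disjunction on whether $S$ meets $Z$, in the manner of \cite{Balas}. Take a piece as in (a), and let $j\in J$. The piece equals $r(S)$ at $\chi^S$ for $|J|+1$ affinely independent corners of $[0,1]^J$, and one of them has $j\notin S$. Hence $c_j\le r(S+j)-r(S)<0$. Evaluating at any of these corners then shows that $c_0>0$.

We check (a) at the extreme point $(\chi^S,r(S))$. If $S$ meets $Z$, then $\theta\le0$, and the right side is at most $0=r(S)$. Otherwise $\theta=1$, and the right side is at most $r(K\setminus J)\,r(S\cap J)\le r(S)$. So (a) is valid.

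We now claim that, with $J:=\{j\in K:z_j<\theta\}$,
\begin{equation}\label{eq:vex}
h_+(z)=\begin{cases}0,&\theta\le0,\\ r(K\setminus J)\;\theta\;h^J(z_J/\theta),&\theta>0.\end{cases}
\end{equation}
The validity of (a) and of $\eta\ge0$ gives ``$\ge$''. For ``$\le$'', we exhibit distributions.

If $\theta\le0$, then arcs of lengths $z_i$, $i\in Z$, laid end to end, cover a circle of circumference $1$. So there is a distribution with marginals $z$ under which $S$ always meets $Z$.

If $\theta>0$, let $S\cap Z=\{i\}$ with probability $z_i$, for each $i\in Z$. On the remaining event, which has probability $\theta$, let $S\cap Z=\emptyset$, let $S\supseteq K\setminus J$, and let $S\cap J$ have an optimal distribution with marginals $z_J/\theta$. Each $j\in K\setminus J$ still needs probability $z_j-\theta\le1-\theta$. We place it on the event that $S$ meets $Z$, where $r(S)=0$. This proves \eqref{eq:vex}.

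By \eqref{eq:vex}, the pieces of $h_+$ on the region $0<\theta<1$ are exactly the right sides in (a). They are distinct, because the variables with nonzero coefficients are those of $Z\cup J$. The region $\theta\le0$ has nonempty interior in the cube exactly when $m\ge2$.
\end{proof}

So $C_n^k$ has at most $(m+1)f_k+n+k+1$ facets for $k=1,2,3,4$, where $f_k:=\sum_{q=0}^k k!/q!=2,5,16,65$. For $k=1$ we recover \cite[Thm.~1]{LSS}. Here is the next case in the original variables.

\begin{corollary}\label{cor:two}
Let $n\ge4$, $p:=n-1$ and $q:=n$. Put $\Pi:=\prod_{i\le n-2}b_i$, $\bar x_j:=b_j-x_j$, and $\theta:=\sum_{i\le n-2}x_i/b_i-(n-3)$. Then $C_n^2$ has exactly $6n-2$ facets, given by
\begin{align*}
y/\Pi&\ge0; & y/\Pi&\ge a_pa_q\theta;\\
y/\Pi&\ge a_q(b_p\theta-\bar x_p); & y/\Pi&\ge a_p(b_q\theta-\bar x_q);\\
y/\Pi&\ge b_pb_q\theta-b_q\bar x_p-b_p\bar x_q; & y/\Pi&\ge(a_pb_q+a_qb_p-a_pa_q)\theta-a_q\bar x_p-a_p\bar x_q;
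\end{align*}
by the following five inequalities for each $i\le n-2$:
\begin{align*}
y/\Pi&\le b_pb_qx_i/b_i;\\
y/\Pi&\le b_qx_p-a_pb_q\bar x_i/b_i; & y/\Pi&\le b_qx_p-a_p\bar x_q-a_pa_q\bar x_i/b_i;\\
y/\Pi&\le b_px_q-a_qb_p\bar x_i/b_i; & y/\Pi&\le b_px_q-a_q\bar x_p-a_pa_q\bar x_i/b_i;
\end{align*}
and by the bounds $\bm x\le\bm b$, $x_p\ge a_p$ and $x_q\ge a_q$.
\end{corollary}

\begin{proof}
The two functions in $\mathcal L(\{p,q\})$ are
\[
1-(1-r_p)z_p-(1-r_q)z_q\quad\text{and}\quad r_p+r_q-r_pr_q-r_q(1-r_p)z_p-r_p(1-r_q)z_q .
\]
In Theorem~\ref{thm:zeros}, substitute $(1-r_j)z_j=\bar x_j/b_j$ and multiply by $b_pb_q$.
\end{proof}

\section{Volume}\label{sec:vol}

In this section, we express the volume for every admissible box as a finite sum, and we then evaluate it. Let $G_\sigma$ be the sum, over all $\kappa$, of $r(S_0)+\dots+r(S_n)$, where $S_0,\dots,S_n$ are the final sets of the greedy rule for $(\sigma,\kappa)$.

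\begin{theorem}\label{thm:vol}
For all $n\ge2$ and every box,
\[
\vol{n+1}{C_n}\ \ge\ \frac{\Gamma}{(n+1)!}\,(G_--G_+),
\]
with equality if and only if the box is admissible.
\end{theorem}

\begin{proof}
The volume is $-\Gamma\int_{[0,1]^n}(h_++h_-)$. The mean of an affine function over a simplex is the mean of its vertex values. So by \eqref{eq:interp},
\[
\sum_\kappa\int_{P_{\sigma\kappa}}g_{\sigma\kappa}=\frac{G_\sigma}{(n+1)!}.
\]
For each $\sigma$, the simplices cover the cube and have disjoint interiors, so the inequality follows from \eqref{eq:upper}. By continuity, it is an equation exactly when $h_\sigma=\sigma g_{\sigma\kappa}$ on every $P_{\sigma\kappa}$. This is equivalent to condition (iii) of Theorem~\ref{thm:main}.
\end{proof}

For $J\subseteq K$, let $L(J):=(|J|+1)!\int_{[0,1]^J}h^J$. We write $m^{\overline q}:=m(m+1)\cdots(m+q-1)$, with $m^{\overline0}:=1$.

\begin{theorem}\label{thm:closed}
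For all $n\ge2$ and $0\le k\le n$, with $m:=n-k$,
\begin{equation}\label{eq:volk}
\vol{n+1}{C_n^k}=\frac{\Gamma}{(n+1)!}\sum_{J\subseteq K}\Big(|J|!\,(n-|J|)!\;r(J)-m^{\overline{k-|J|}}\;r(K\setminus J)\,L(J)\Big).
\end{equation}
If $q:=|J|\le4$, and $\rho_1\le\dots\le\rho_q$ are the numbers $r_j$ for $j\in J$, then $L(J)=L_q$, where
\begin{align*}
L_0&=1,\qquad L_1=1+\rho_1,\qquad L_2=1+2\rho_1+2\rho_2+\rho_1\rho_2,\\
L_3&=1+5\rho_1+3\rho_2+3\rho_3+3\rho_1\rho_2+3\rho_1\rho_3+5\rho_2\rho_3+\rho_1\rho_2\rho_3,\\
L_4&=5\rho_4L_3+(1-\rho_4)\big(1+16\rho_1+6\rho_2+4\rho_3+11\rho_1\rho_2+9\rho_1\rho_3+9\rho_2\rho_3\\
&\hspace{45mm}+4\rho_1\rho_2\rho_3-4\max\{0,\rho_1-\rho_2\rho_3\}\big).
\end{align*}
In particular, \eqref{eq:volk} is a closed formula for all $k\le4$.
\end{theorem}

\begin{proof}
The simplex in \eqref{eq:cav} has volume $1/n!$. Its vertices are the $\chi^S$ for the initial segments $S$ of $\pi$, where $-h_-$ takes the value $r(S)$. A set $S$ is an initial segment of $|S|!\,(n-|S|)!$ permutations, and $r(S)=0$ unless $S\subseteq K$. This gives the first term in \eqref{eq:volk}.

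For $m=0$, the second term is the definition of $L(K)$. For $m\ge1$, we integrate \eqref{eq:vex}. When $z_Z$ is uniform on $[0,1]^Z$, the variable $\theta$ has density $(1-\theta)^{m-1}/(m-1)!$ on $(0,1)$. Fix $\theta$ and $J$. The variables of $K\setminus J$ range over $[\theta,1]$, and those of $J$ range over $[0,\theta)$. Rescaling the latter by $\theta$, we find
\begin{align*}
\int_{[0,1]^n}h_+&=\sum_{J\subseteq K}\frac{r(K\setminus J)\,L(J)}{(|J|+1)!\,(m-1)!}\int_0^1\theta^{|J|+1}(1-\theta)^{n-|J|-1}\,d\theta\\
&=\frac1{(n+1)!}\sum_{J\subseteq K}\frac{(n-|J|-1)!}{(m-1)!}\,r(K\setminus J)\,L(J).
\end{align*}
The ratio of factorials is $m^{\overline{k-|J|}}$, which proves \eqref{eq:volk}.

The values $L_0$ and $L_1$ are immediate. For $2\le q\le4$, Corollary~\ref{cor:families}(a) shows that $L(J)$ is the sum $G_+$ for the variables of $J$. Consider a family present before the last step, with values $\nu_1\ge\dots\ge\nu_q$. As $\kappa_q$ runs over $[q]$, the set of rank $l$ appears $l$ times without the last index and $q+1-l$ times with it. So the family contributes
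\begin{equation}\label{eq:last}
(q+1)\rho_q\sum_{l=1}^q\nu_l+(1-\rho_q)\sum_{l=1}^q l\,\nu_l .
\end{equation}
For $q=2$, the only family has values $(1,\rho_1)$. For $q=3$, the two families have values $(1,\rho_2,\rho_1)$ and $(\rho_2,\rho_1,\rho_1\rho_2)$. This gives $L_2$ and $L_3$.

For $q=4$, the families are those of \eqref{eq:six}, and their values add up to $L_3$. If $\rho_1\le\rho_2\rho_3$, then each family is displayed in ranked order. The ranks of the sets $\emptyset,1,2,3,12,13,23,123$ then add up to $1,16,6,4,11,9,9,4$, respectively. If $\rho_1>\rho_2\rho_3$, the only change is that the neighbors $23$ and $1$ trade places in four families. Each trade lowers $\sum_l l\nu_l$ by $\rho_1-\rho_2\rho_3$. Now \eqref{eq:last} gives $L_4$.
\end{proof}

Let $\rho_1\le\dots\le\rho_k$ be the numbers $a_j/b_j$ for $j\in K$, and let $E_1,E_2,E_3$ be their elementary symmetric polynomials. Collecting terms in \eqref{eq:volk}, we obtain the two volumes asked for in \cite{LSS}:
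\begin{align*}
\vol{n+1}{C_n^2}=\frac{\Gamma}{(n+1)!}\Big(&n!-1+\big((n-1)!-n\big)E_1+\big(2(n-2)!-n^2+n+1\big)E_2\Big),\\
\vol{n+1}{C_n^3}=\frac{\Gamma}{(n+1)!}\Big(&n!-1+\big((n-1)!-n\big)E_1+\big(2(n-2)!-n^2+n+3\big)E_2\\
&+\big(6(n-3)!-n^3+3n^2+n-4\big)E_3-2(\rho_1+\rho_2\rho_3)\Big).
\end{align*}
Setting $\rho_1=0$ in the first formula gives \cite[Thm.~2]{LSS}. Setting $n=3$ in the second gives \cite[Thm.~4.1]{SL}.

In the superincreasing case, the volume can be found with $O(n^2)$ operations, however many lower bounds are positive.

\begin{corollary}\label{cor:super}
Suppose that $r_1\geq 0$ and that $r_i\le r_{i+1}r_{i+2}\cdots r_{n-1}$ for all $i\le n-2$. Let $A_0(1):=1$ and, for $j\in N$ and $l\in[j+1]$,
\[
A_j(l):=\big(1+(j-l)r_j\big)A_{j-1}(l)+\big(l-2+r_j\big)A_{j-1}(l-1),
\]
where $A_{j-1}(0):=A_{j-1}(j+1):=0$. With $E_l$ the $l$-th elementary symmetric polynomial of $r_1,\dots,r_n$,
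\[
\vol{n+1}{C_n}=\frac{\Gamma}{(n+1)!}\sum_{l=0}^n\Big(l!\,(n-l)!\,E_l-A_n(l+1)\Big).
\]
\end{corollary}

\begin{proof}
The box is admissible by Corollary~\ref{cor:families}(c), with the last term deleted. The concave envelope was integrated in the proof of Theorem~\ref{thm:closed}, so it remains to show that $G_+=\sum_lA_n(l)$.

Say that $S$ precedes $T$ if the least element of $S\sd T$ lies in $T$. By hypothesis, $r(\cdot)$ is nonincreasing in this order on the subsets of $[n-1]$, so we may use the order for every ranking. Step $j$ keeps the existing sets in order and inserts $S_j$ directly after $S_{p(j)}$. Consider the set in position $l$ before step $j$. For the $j-l$ choices $\kappa_j>l$, it receives $j$ and keeps its position. For the $l-1$ choices $\kappa_j<l$, it moves to position $l+1$ without $j$. For $\kappa_j=l$, it stays in position $l$, and a copy containing $j$ appears in position $l+1$. By induction, $A_j(l)$ is the sum, over $\kappa_1,\dots,\kappa_j$, of the value of $r(\cdot)$ in position $l$ after step $j$.
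\end{proof}

\section{Outlook}\label{sec:outlook}

By Theorem~\ref{thm:main}, the remaining boxes require inequalities of a different kind. Theorems~\ref{thm:zeros} and~\ref{thm:closed} reduce $C_n^k$, for every $k$, to positive boxes of dimension at most $k$. To finish $C_n^5$ for all $n$, it is therefore enough to find the lower facets on the five-dimensional positive boxes that have an obstruction. It would also be useful to know the complexity of recognizing admissible boxes, and whether the sum in Theorem~\ref{thm:vol} can be evaluated in polynomial time for divisibility chains. Finally, we have not tested whether exact separation, combined with branching at geometric means, shortens actual branch-and-bound runs.

\end{document}
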